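# LIMITS TO STEP SIZE GROWTH IN ANCHORED EXTRAGRADIENT ALGORITHMS FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertial Tseng algorithm of Wairojjana, Pholasa, Khunpanuk and Pakkaranang approximates the minimum-norm common solution of a monotone Lipschitz variational inequality and a demicontractive fixed point problem. Its step size may rise by prescribed increments, which are assumed summable. We prove that this assumption is necessary: for every non-summable sequence of increments and every admissible choice of the other parameters, the iterates are unbounded on some problem in the plane.

Without the fixed point constraint a different threshold appears. Let $S_k$ be the initial step size plus the first $k-1$ increments. Suppose that the anchoring weights follow a power law with exponent $a\in(0,1]$, the increments are eventually nonincreasing, and the inertial safeguard is $O(k^{-3a/2})$. Then strong convergence to the minimum-norm solution is guaranteed for every value of the step parameter $\mu$ exactly when $\log S_k=o(\sqrt{\log k})$, and for some value exactly when $\log S_k=O(\sqrt{\log k})$. For $a<1$, the sufficient and necessary constants agree asymptotically as $\mu\to0$.

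**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 65K15.

**Keywords:** Variational inequality, demicontractive mapping, Tseng's method, non-monotone step size, counterexample.

## 1. Introduction

Models in signal recovery and resource allocation often ask for an equilibrium that also obeys a constraint described by a mapping. Let $\mathcal K$ be a nonempty closed convex set in a real Hilbert space $\mathcal X$, and let $\mathcal N,\mathcal Q:\mathcal X\to\mathcal X$. The two requirements are

$$u\in\mathcal K,\qquad \langle \mathcal N(u),y-u\rangle\ge0\quad\text{for all }y\in\mathcal K, \tag{VIP}$$

$$\mathcal Q(u)=u. \tag{FP}$$

Their solution sets are written $VI(\mathcal K,\mathcal N)$ and $Fix(\mathcal Q)$.

The methods of Korpelevich [4] and Tseng [12] solve (VIP) for monotone Lipschitz operators, and anchoring in the manner of Halpern [3] makes them converge in norm. To avoid using the Lipschitz constant, Yang and Liu [15] computed nonincreasing step sizes from observed difference quotients. Tan, Zhou and Li [11] treated the common solution problem with inertia and a demicontractive mapping.

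A nonincreasing step size never recovers from one large quotient. Liu and Yang [5] therefore let it rise at iteration $k$ by a prescribed amount $\beta_k$, with $\sum\beta_k<\infty$. Wairojjana et al. [13, Algorithm 2] combined this rule with Tseng's step, a demicontractive mapping, and a shrinking factor $1-\varsigma_k$ that anchors the iterates at the origin. Other adaptive schemes [6, 7, 9] change the iteration or the rule. For the rule of [5], the convergence proofs known to us assume summability, which bounds the step size in advance however flat the operator becomes. This raises a question.

*How large can the increments be before the anchored algorithm loses its convergence guarantee?*

For the problem class of [13], we show that no improvement is possible. Every non-summable sequence produces unbounded iterates on some problem in $\mathbb R^2$, however slowly $\varsigma_k$ tends to zero (Theorem 3.4).

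For $\mathcal Q=I$, unbounded step sizes become admissible. Put

$$S_k=\eta_1+\sum_{j<k}\beta_j,\qquad \Gamma=\limsup_{k\to\infty}\frac{(\log S_k)^2}{\log(1/\varsigma_k)}, \tag{1.1}$$

where $\eta_1$ is the first step size. Under the regularity assumptions in the abstract, convergence holds if $\Gamma<\nu\log(1/\mu)$, with an explicit $\nu=\nu(a,\mu)\in(0,2)$ (Theorem 3.6). It fails on a convex minimization problem in $\ell^2$, with zero inertia, if $\Gamma>2\log(1/\mu)$ (Theorem 3.7). For $a<1$, we have $\nu\to2$ as $\mu\to0$.

The squared logarithm has a simple source. An overly long step can multiply an error by about $\eta_k$, while the rule only multiplies $\eta_k$ by about $\mu$. A step size $S$ thus allows about $\log S/\log(1/\mu)$ such steps, with total magnification about $\exp\big((\log S)^2/(2\log(1/\mu))\big)$. For $\mathcal Q=I$, the error available to be magnified is at most a power of $\varsigma_k$. A demicontractive mapping can supply errors that decay arbitrarily slowly.

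Section 2 collects the tools, Section 3 proves the results, and Section 4 applies them to specific parameters.

## 2. Preliminaries

We write $P_{\mathcal K}$ for the metric projection, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$.

**Definition 2.1.** Let $0\le\rho<1$. A mapping $\mathcal Q$ with a fixed point is *$\rho$-demicontractive* if

$$\|\mathcal Q(u)-z\|^2\le\|u-z\|^2+\rho\|u-\mathcal Q(u)\|^2\qquad(u\in\mathcal X,\ z\in Fix(\mathcal Q)).$$

For $\rho=0$ it is called *quasi-nonexpansive*. The mapping $I-\mathcal Q$ is *demiclosed at zero* if $u_k\rightharpoonup u$ and $u_k-\mathcal Q(u_k)\to0$ imply $\mathcal Q(u)=u$.

**Lemma 2.2** (see [1]). *Let $\mathcal N:\mathcal X\to\mathcal X$ be monotone and Lipschitz, and let $\mathcal A$ be the sum of $\mathcal N$ and the normal cone operator of $\mathcal K$. Then $\mathcal A$ is maximal monotone, with zero set $VI(\mathcal K,\mathcal N)$. Its resolvent $J_\eta=(I+\eta\mathcal A)^{-1}$ is nonexpansive and satisfies $J_\eta z=P_{\mathcal K}(z-\eta\mathcal N(J_\eta z))$. If $v_k\in\mathcal Ay_k$, $v_k\to0$ and $y_k\rightharpoonup y$, then $0\in\mathcal Ay$.*

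**Lemma 2.3** ([14]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\varsigma_k)a_k+\varsigma_kb_k+\xi_k$, where $\varsigma_k\in[0,1]$, $\sum\varsigma_k=\infty$, $\limsup b_k\le0$, and $\xi_k\ge0$ is summable. Then $a_k\to0$.*

## 3. Main results

The problems satisfy the hypotheses of [13]:

- **(N1)** $VI(\mathcal K,\mathcal N)\cap Fix(\mathcal Q)\neq\emptyset$. Its element of minimum norm is $u^*$.
- **(N2)** $\mathcal N$ is monotone and $L$-Lipschitz on $\mathcal X$.
- **(N3)** $\mathcal N$ is sequentially weakly continuous.
- **(N4)** $\mathcal Q$ is $\rho$-demicontractive, and $I-\mathcal Q$ is demiclosed at zero.

Throughout, the parameters are *admissible* in the following sense:

- **(P1)** $\mu,\theta\in(0,1)$, $\eta_1>0$ and $\beta_k\ge0$.
- **(P2)** $\varsigma_k\in(0,1-\rho)$, $\varsigma_k\to0$, $\sum\varsigma_k=\infty$, and $0\le\chi_k=o(\varsigma_k)$.
- **(P3)** $0<\underline\alpha\le\alpha_k\le\bar\alpha<1-\rho$.

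The uniform bounds in (P3) are not stated in [13], but the passage from (3.29) to (3.30) there uses them.

> **Algorithm 1** ([13, Algorithm 2]).
>
> **STEP 0:** Take $u_0,u_1\in\mathcal K$ and $k=1$.
>
> **STEP 1:** Pick $\theta_k\in[0,\theta/2]$ with $\theta_k\|u_k-u_{k-1}\|\le\chi_k$, and set
> $$q_k=(1-\varsigma_k)\big(u_k+\theta_k(u_k-u_{k-1})\big).$$
>
> **STEP 2:** $y_k=P_{\mathcal K}(q_k-\eta_k\mathcal N(q_k))$.
>
> **STEP 3:** $p_k=y_k+\eta_k(\mathcal N(q_k)-\mathcal N(y_k))$.
>
> **STEP 4:** $u_{k+1}=(1-\alpha_k)p_k+\alpha_k\mathcal Q(p_k)$.
>
> **STEP 5:** Reading a quotient with zero denominator as $+\infty$, set
> $$\eta_{k+1}=\min\Big\{\eta_k+\beta_k,\ \frac{\mu\|q_k-y_k\|}{\|\mathcal N(q_k)-\mathcal N(y_k)\|}\Big\}. \tag{3.1}$$
> Increase $k$ by one and repeat from STEP 1.

We omit the stopping test $q_k=y_k$ of [13], which does not involve $\mathcal Q$. In our counterexamples it is either never met or met only at points that are not common solutions. An *inertial rule* is any way of picking $\theta_k$ in STEP 1 as a function of $k,u_0,\dots,u_k$.

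Put $r_k=\|q_k-y_k\|$ and $\ell_k=\|p_k-y_k\|/r_k$, with $\ell_k=0$ if $r_k=0$. The next three lemmas use only (N1) and (N2).

**Lemma 3.1.** *Let $\underline\eta=\min\{\eta_1,\mu/L\}$. Then $\underline\eta\le\eta_k\le S_k$, $\ell_k\le L\eta_k$ and $\ell_k\eta_{k+1}\le\mu\eta_k$.*

*Proof.* Lipschitz continuity gives $\ell_k\le L\eta_k$. The quotient in (3.1) equals $\mu\eta_k/\ell_k\ge\mu/L$. The rest follows by induction. ∎

The following is a version, for two trajectories, of the estimate behind the hybrid proximal extragradient method of Solodov and Svaiter [10].

**Lemma 3.2.** *The vector $v_k=(q_k-p_k)/\eta_k$ belongs to $\mathcal Ay_k$, and $\eta_k^2\|v_k\|^2\le(1+\ell_k^2)r_k^2$. For $z\in\mathcal X$, put $z'=J_{\eta_k}z$, $D=\|q_k-z\|$ and $b=\|z-z'\|$. Then*

$$\|p_k-z'\|^2\le D^2-(r_k-b)^2+\ell_k^2r_k^2,\qquad r_k\le(2+\eta_kL)(D+b). \tag{3.2}$$

*Proof.* The inclusion restates STEPS 2 and 3. Monotonicity gives $\langle q_k-y_k,p_k-y_k\rangle\ge0$, which proves the bound on $v_k$.

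Since $(z-z')/\eta_k\in\mathcal Az'$, we have $\langle(q_k-z)-(p_k-z'),\,y_k-z'\rangle\ge0$. Expanding the squares,

$$\|p_k-z'\|^2-\|q_k-z\|^2\le\|p_k-y_k\|^2-\|(q_k-y_k)-(z-z')\|^2.$$

This proves the first inequality in (3.2). For the second, add $\|q_k-z'\|\le D+b$ to the bound $\|y_k-z'\|\le D+\eta_kL(D+b)$, which follows from the projection formula in Lemma 2.2. ∎

Residuals of the exact proximal point method are nonincreasing [2]. We need an anchored form of this fact.

**Lemma 3.3.** *Let $v\in\mathcal Az_j$, and for $k\ge j$ define*

$$z_{k+1}=J_{\eta_k}((1-\varsigma_k)z_k),\qquad w_k=\frac{(1-\varsigma_k)z_k-z_{k+1}}{\eta_k},\qquad \tau_k=\frac{\varsigma_k}{\eta_k}.$$

*With $Z=\|u^*\|+\max\{\|z_j-u^*\|,\|u^*\|\}$, we have*

$$\|w_k\|\le\|v\|+Z\Big(\tau_j+\tau_k+\sum_{i=j}^{k-1}|\tau_{i+1}-\tau_i|\Big).$$

*Proof.* The bound $\|z_{k+1}-u^*\|\le(1-\varsigma_k)\|z_k-u^*\|+\varsigma_k\|u^*\|$ gives $\|z_k\|\le Z$. Set $w_{j-1}=v$. Then $z_k=J_{\eta_k}(z_k+\eta_kw_{k-1})$, so nonexpansiveness gives

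$$\|w_k+\tau_kz_{k+1}\|=\frac{1-\varsigma_k}{\eta_k}\|z_k-z_{k+1}\|\le\|w_{k-1}+\tau_kz_k\|.$$

Replacing $\tau_k$ by $\tau_{k-1}$ on the right costs at most $Z|\tau_k-\tau_{k-1}|$. Iterating down to index $j$ proves the claim. ∎

We call $\{z_k\}$ the *exact run* started at index $j$ from $(z_j,v)$. Our first theorem concerns the full common solution problem.

**Theorem 3.4.** *Fix admissible parameters with $\sum\beta_k=\infty$, an inertial rule, and $\varepsilon>0$. There is a problem in $\mathbb R^2$ satisfying (N1)–(N4), with a starting point $u_0=u_1\in\mathcal K$, on which the iterates of Algorithm 1 are unbounded. Here $\mathcal K$ is a line, $L=1$, and $\mathcal Q$ is quasi-nonexpansive and $(1+2\varepsilon)$-Lipschitz.*

*Proof.* Assume $\varepsilon\le1/8$. Replacing the data by $R\mathcal K$, $R\mathcal N(\cdot/R)$ and $R\mathcal Q(\cdot/R)$ preserves all the stated properties. The resulting iterates, divided by $R$, form a run for the original data under an inertial rule with safeguard $\chi_k/R$. We may therefore assume $\chi_k\le\varsigma_k/4$ for every $k$.

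Write points as $u=(1-t,1+s)$, and set $\mathcal K=\{s=0\}$ and $\mathcal N(u)=(0,s^+)$. Then $VI(\mathcal K,\mathcal N)=\mathcal K$. In the coordinates $(t,s)$, let

$$\mathcal Q:(t,s)\mapsto(t-F(t),H(t)).$$

The functions $F,H$ will be $\varepsilon$-Lipschitz, with

$$F(t)=\varepsilon t,\ H(t)=0\quad(t\le0),\qquad F(t)>0,\ 0\le H(t)\le F(t)\quad(t>0).$$

For any such pair, $(t-F(t))^2+H(t)^2\le t^2$. Thus $\mathcal Q$ is quasi-nonexpansive with the single fixed point $t=s=0$, and it is $(1+2\varepsilon)$-Lipschitz. All of (N1)–(N4) hold.

Start from $t=1$, $s=0$. Let $(t_k,s_k)$ and $(\tilde t_k,\tilde s_k)$ be the coordinates of $u_k$ and $q_k$. The algorithm gives

$$|\tilde t_k-(1-\varsigma_k)t_k-\varsigma_k|\le\varsigma_k/4,\qquad|\tilde s_k-(1-\varsigma_k)s_k+\varsigma_k|\le\varsigma_k/4,$$

$$t_{k+1}=\tilde t_k-\alpha_kF(\tilde t_k),\qquad s_{k+1}=(1-\alpha_k)\eta_k\tilde s_k^++\alpha_kH(\tilde t_k). \tag{3.3}$$

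Moreover, $\eta_{k+1}=\eta_k+\beta_k$ if $\tilde s_k\le0$, and $\eta_{k+1}\le\mu$ otherwise. It follows that $0<\tilde t_k\le5/4$, $\tilde t_1\ge3/4$, $0\le s_{k+1}\le S_ks_k+1$, and

$$\min\{\tilde t_k-F(\tilde t_k),3/4\}\le\tilde t_{k+1}\le\tilde t_k-\underline\alpha F(\tilde t_k)+2\varsigma_{k+1}. \tag{3.4}$$

Put $\gamma=\underline\alpha^2\varepsilon^2$, $d_n=16^{-n}$ and $I_n=[d_n,2d_n]$. For $t>0$ define

$$F(t)=\frac\varepsilon2\operatorname{dist}\Big(t,\bigcup_{n\ge1}I_n\Big)+\sum_{n\ge1}\delta_n(t-d_n/2)^+,$$

where $\delta_0=\varepsilon/2$ and the numbers $0<\delta_n\le\delta_{n-1}/2$ are chosen below. This function has the required properties.

**Claim 1.** *There is an index $M_n$, independent of $H$ and of $\delta_n,\delta_{n+1},\dots$, such that for all $k\ge M_n$,*

$$\tilde t_k\le3d_n,\qquad\varsigma_k\le\gamma d_{n+1}/4,$$

*and, if $H$ vanishes on $(-\infty,3d_n]$, also $\tilde s_k\le0$ and $\eta_k\ge n/d_{n+1}$.*

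On $[5d_n/2,\infty)$, the function $F$ has a positive lower bound that does not involve $\delta_n,\delta_{n+1},\dots$. Since $\varsigma_k\to0$, (3.4) gives an index $k_n$, with the stated independence, such that $\tilde t_k\le3d_n$ for $k\ge k_n$.

Suppose that $H$ vanishes on $(-\infty,3d_n]$. If $\tilde s_k\le0$ for some $k\ge k_n$, then (3.3) shows that this remains true at all later indices. Until that happens, we have $\eta_k\le\mu$ and $\tilde s_{k+1}\le\tilde s_k-3\varsigma_{k+1}/4$ for $k>k_n$. Because $s_{k_n+1}$ has an a priori bound and $\sum\varsigma_k=\infty$, this phase ends by an index with the stated independence. From then on $\eta_{k+1}=\eta_k+\beta_k$, and $\sum\beta_k=\infty$ proves the claim.

Now choose successively $\delta_n=\min\{\delta_{n-1}/2,\,1/(8M_n)\}$.

**Claim 2.** *Whatever $H$ is, $\tilde t_k\ge d_n$ for all $k\le M_n$.*

By (3.4) and $F(t)\le t/8$, a step from above $2d_n$ ends at or above $7d_n/4$. On $I_n$ we have $F\le4\delta_nd_n\le d_n/(2M_n)$. Losing the remaining $3d_n/4$ therefore takes more than $M_n$ steps.

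**Claim 3.** *The function $H$ can be chosen so that $\{s_k\}$ is unbounded.*

We take $H=\sum_nH_n$, with $H_n$ supported in $[5d_{n+1},9d_{n+1}]$. Suppose $H_1,\dots,H_{n-1}$ have been chosen, run the algorithm with their sum, and write $d=d_{n+1}$. By Claim 1, there is a first index $T$ with $\tilde t_T\le8d$, and Claim 2 gives $T>M_n$. On $[5d,9d]$ we have $F\ge3\varepsilon d/2$. Hence (3.4) yields

$$7d<\tilde t_T\le8d,\qquad 6d<\tilde t_{T+1}\le\tilde t_T-\underline\alpha\varepsilon d.$$

Define

$$H_n(t)=\varepsilon\big(\underline\alpha\varepsilon d-|t-\tilde t_{T+1}|\big)^+.$$

These functions have disjoint supports, so their sum is $\varepsilon$-Lipschitz and lies between $0$ and $F$ on $(0,\infty)$.

All of $H_n,H_{n+1},\dots$ vanish at $\tilde t_1,\dots,\tilde t_T$. The run for the final $H$ therefore has the same $q_{T+1}$ and $\eta_{T+1}$ as the run just considered. By Claim 1 and (3.3),

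$$\eta_{T+2}\ge n/d,\qquad s_{T+2}\ge\gamma d,\qquad\tilde s_{T+2}\ge\gamma d-2\varsigma_{T+2}\ge\gamma d/2.$$

Consequently $s_{T+3}\ge(1-\bar\alpha)\gamma n/2$. Since $n$ is arbitrary, the theorem follows. ∎

**Corollary 3.5.** *For given admissible parameters and a given inertial rule, Algorithm 1 converges strongly to $u^*$ for all problems satisfying (N1)–(N4) and all starting points if and only if $\sum\beta_k<\infty$.*

*Proof.* The "if" statement is [13, Theorem 3.4]. Theorem 3.4 above gives the converse. ∎

We now remove the fixed point constraint, so that $\rho=0$ and $u_{k+1}=p_k$. The next proof bounds the last residual by restarting the exact run at earlier iterates. The use of suffix sums recalls the last-iterate analysis of Shamir and Zhang [8].

**Theorem 3.6.** *Let $\mathcal Q=I$, and assume (N1) and (N2). Let $\varsigma_k=(c_1k+c_2)^{-a}$, where $0<a\le1$, $c_1>0$ and $c_1+c_2>1$. Suppose that $\{\beta_k\}$ is eventually nonincreasing and $\chi_k=O(\varsigma_k^{3/2})$. Put*

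$$\kappa=\frac{(1-\mu)^2}{1+\mu^2},\qquad\nu=\begin{cases}1+\kappa,&a<1,\\ \kappa,&a=1.\end{cases}$$

*If $\Gamma<\nu\log(1/\mu)$, then every run of Algorithm 1 converges strongly to $u^*$.*

*Proof.* Take $\mu<\sigma<\sigma'<1$, $0<\kappa'<(1-\sigma)^2/(1+\sigma^2)$ and $a'\in(0,1)$, with $a'>a$ when $a<1$. Set $\lambda=\log(\sigma'/\mu)$. Let $\nu'=1+\kappa'$ if $a<1$, and $\nu'=a'\kappa'$ if $a=1$. These numbers can be chosen so that $\Gamma<\nu'\lambda$.

Call step $k$ *short* if $\ell_k\le\sigma$, *medium* if $\sigma<\ell_k\le\sigma'$, and *long* otherwise. Put

$$R_n=\max\{1+\|u^*\|,\|u_1-u^*\|,\dots,\|u_n-u^*\|\}.$$

For large $k$ we have $\chi_k\le\varsigma_k$, and hence $\|q_k-u^*\|\le R_k$. Taking $z=u^*$ in (3.2) gives

$$\|u_{k+1}-u^*\|^2+(1-\sigma^2)r_k^2\le\|q_k-u^*\|^2\quad\text{for short steps}. \tag{3.5}$$

Fix a large $n$, and let $W=\lfloor n^{a'}\rfloor$ and $\mathcal I=\{n-W,\dots,n\}$. Constants denoted by $C$ do not depend on $n$ or on indices in $\mathcal I$.

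Since $\Gamma<\infty$, we have $S_n=n^{o(1)}$. Eventual monotonicity gives $k\beta_k\le2S_{k+1}$ for large $k$, so $\sum_{k\in\mathcal I}\beta_k\to0$. Thus, on $\mathcal I$,

$$\varsigma_n\le\varsigma_k\le2\varsigma_n,\qquad\eta_k\le(1+o(1))\eta_j\quad(j\le k). \tag{3.6}$$

The sequence $1/\eta_k$ is bounded and its total decrease on $\mathcal I$ tends to zero, so its total variation there is bounded. Hence the maximum and the total variation of $\tau_k$ on $\mathcal I$ are at most $C\varsigma_n$. By Lemma 3.3, every exact run started in $\mathcal I$ from $(z,v)$ with $\|z-u^*\|\le CR_n$ satisfies

$$\|w_k\|\le\|v\|+C\varsigma_nR_n\qquad(k\le n). \tag{3.7}$$

**Claim 1.** *At most $C\sqrt{\log n}$ steps in $\mathcal I$ are not short. There are numbers $g_k\ge1$ such that, for every $z$ and in the notation of Lemma 3.2,*

$$\|u_{k+1}-z'\|^2+\sigma(1-\sigma)r_k^2\le g_k^2\Big(D^2+\frac{\sigma}{1-\sigma}b^2\Big),\qquad\prod_{k\in\mathcal I}g_k^2\le\varsigma_n^{-\Gamma/\lambda}n^{o(1)}. \tag{3.8}$$

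For short steps, (3.2) and the inequality $(r-b)^2\ge\sigma r^2-\frac{\sigma}{1-\sigma}b^2$ allow $g_k=1$. The same argument with $\sigma'$ allows $g_k=C$ for medium steps. For long steps, Lemma 3.1 gives $\max\{1,\ell_k\}\le\eta_k/\eta_{k+1}$, so the two inequalities in (3.2) allow

$$g_k=C\,\frac{\eta_k}{\underline\eta}\,\frac{\eta_k}{\eta_{k+1}}.$$

Let $h_k=\log(\eta_k/\underline\eta)\ge0$ and $h=1+\log(S_n/\underline\eta)=O(\sqrt{\log n})$. Over the steps in $\mathcal I$, the total increase of $h_k$ is at most $1$, so its total decrease is at most $h$. Each step that is not short lowers $h_k$ by at least $\log(\sigma/\mu)$. There are therefore at most $Ch$ of them.

Each long step lowers $h_k$ by at least $\lambda$. Hence $h_k\le h-i\lambda$ after $i$ long steps in $\mathcal I$, and

$$\sum_{k\in\mathcal I}\log g_k\le Ch+\sum_{i\ge0}(h-i\lambda)^+\le\frac{h^2}{2\lambda}+Ch.$$

Since $h^2\le(\Gamma+o(1))\log(1/\varsigma_n)$, the claim follows.

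Put $G_k=\prod_{i=n-W}^{k-1}g_i$ and $\hat r_k=r_k/G_{k+1}$. For an exact run, put $\hat D_k=\|u_k-z_k\|/G_k$. Convexity gives

$$\|q_k-(1-\varsigma_k)z_k\|^2\le(1-\varsigma_k)\|u_k-z_k\|^2+\chi_k^2/\varsigma_k.$$

Thus (3.8), with $z=(1-\varsigma_k)z_k$, implies

$$\hat D_{k+1}^2+\sigma(1-\sigma)\hat r_k^2\le(1-\varsigma_k)\hat D_k^2+C\varsigma_n^2+\frac{\sigma}{1-\sigma}\frac{\eta_k^2\|w_k\|^2}{G_k^2}. \tag{3.9}$$

**Claim 2.** *Let $\zeta=C_1S_n^2\varsigma_n^2R_n^2$, with a sufficiently large constant $C_1$, and let $E_m=\sum_{k=n-m}^n(\hat r_k^2+\zeta)$. Then*

$$\hat r_n^2\le n^{o(1)}M^{-\kappa'}E_M\qquad(1\le M\le W).$$

Let $1\le m\le W$, and suppose that step $j=n-m$ is short. By (3.5), $\|y_j-u^*\|\le CR_n$. Start an exact run at index $j+1$ from $(y_j,v_j)$. Then $\hat D_{j+1}\le\hat r_j$. By Lemma 3.2, (3.6) and (3.7),

$$\eta_k\|w_k\|\le(1+o(1))\sqrt{1+\sigma^2}\,r_j+CS_n\varsigma_nR_n\qquad(j<k\le n).$$

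Sum (3.9) over these $m$ indices and divide by $\sigma(1-\sigma)$. Using $G_k\ge G_{j+1}\ge1$, Young's inequality and the strict bound $(1+\sigma^2)/(1-\sigma)^2<1/\kappa'$, we obtain

$$\sum_{k=j+1}^n\hat r_k^2\le\frac{m+C}{\kappa'}\,\hat r_j^2+CmS_n^2\varsigma_n^2R_n^2.$$

Because $\kappa'<1$, a large $C_1$ turns this into $E_{m-1}\le\frac{m+C}{\kappa'}(\hat r_j^2+\zeta)$. Equivalently,

$$E_m\ge\Big(1+\frac{\kappa'}{m+C}\Big)E_{m-1}.$$

The product of these factors over $1\le m\le M$ is at least $M^{\kappa'}/C$. When step $n-m$ is not short, we use $E_m\ge E_{m-1}$ and lose a factor of at most $2$. By Claim 1 the total loss is $n^{o(1)}$, which proves the claim.

**Claim 3.** *For some $\delta>0$ and all large $n$, we have $r_n+\|p_n-q_n\|\le R_nn^{-\delta}$.*

Start an exact run at index $n-W$ from $(u^*,0)$. By (3.7) and (3.9),

$$\hat D_{k+1}^2+\sigma(1-\sigma)\hat r_k^2\le(1-\varsigma_n)\hat D_k^2+C\zeta.$$

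If $a=1$, take $M=W$. Summation gives $E_M\le CR_n^2$. If $a<1$, take $M=\lfloor n^a\rfloor$. Then

$$\hat D_{n-M}^2\le R_n^2e^{-\varsigma_n(W-M)}+C\zeta/\varsigma_n,$$

and summation from $n-M$ to $n$ gives $E_M\le n^{o(1)}R_n^2\varsigma_n$. In both cases, Claims 1 and 2 yield

$$r_n^2\le n^{o(1)}R_n^2\,\varsigma_n^{\nu'-\Gamma/\lambda}.$$

The exponent is positive, and $\|p_n-q_n\|\le(1+LS_n)r_n$. This proves the claim.

**Claim 4.** *The iterates converge strongly to $u^*$.*

Each step that is not short lowers $\eta_k$ by at least $(1-\mu/\sigma)\underline\eta$. Among the first $n$ steps there are consequently at most $CS_{n+1}=n^{o(1)}$ such steps. Set $\xi_k=k^{-\delta}$ at these steps and $\xi_k=0$ at the others. Then $\sum\xi_k<\infty$. By (3.5) and Claim 3, for large $k$,

$$\|u_{k+1}-u^*\|\le\|q_k-u^*\|+\xi_kR_k.$$

Hence $R_{k+1}\le(1+\xi_k)R_k$, so the iterates are bounded.

Claim 3 now gives $v_k\to0$ and $y_k-u_k\to0$. By Lemma 2.2, all weak cluster points of $\{u_k\}$ solve (VIP). Since $u^*$ is the projection of $0$ onto the solution set, $\limsup\langle u^*,u^*-u_k\rangle\le0$. Expanding $q_k-u^*$ gives

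$$\|u_{k+1}-u^*\|^2\le(1-\varsigma_k)\|u_k-u^*\|^2+\varsigma_k\big(2\langle u^*,u^*-u_k\rangle+o(1)\big)+C\xi_k.$$

Lemma 2.3 finishes the proof. ∎

The magnification allowed in Claim 1 of this proof does occur.

**Theorem 3.7.** *Let $\mathcal Q=I$ and $\theta_k=0$. Suppose that $\{\varsigma_k\}$ is nonincreasing and $\Gamma>2\log(1/\mu)$. There is a problem in $\ell^2$ satisfying (N1)–(N4), with a starting point $u_0=u_1\in\mathcal K$, on which Algorithm 1 does not converge to $u^*$, even weakly. Here $\mathcal K$ is a hyperplane, and $\mathcal N$ is the $1$-Lipschitz gradient of a separable convex function.*

*Proof.* Choose $\delta\in(0,1)$ such that $\lambda=\log((1+\delta)/\mu)$ satisfies $2\lambda<\Gamma$. Since $\Gamma>0$, we have $S_k\to\infty$.

Index the coordinates by $0,1,2,\dots$, and take

$$\mathcal K=\{u:u(0)=1\},\quad\mathcal N(u)=\big(0,\phi_1(u(1)),\phi_2(u(2)),\dots\big),\quad u_0=u_1=(1,\omega_1,\omega_2,\dots).$$

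Here $0\le\omega_n\le2^{-n}$, and each $\phi_n$ is nondecreasing and $1$-Lipschitz with $\phi_n(0)=0$. Such an operator is the gradient of $\sum_n\int_0^{u(n)}\phi_n$. It is sequentially weakly continuous because it acts coordinatewise and preserves boundedness. The minimum-norm solution is $u^*=(1,0,0,\dots)$.

Coordinate $0$ gives $r_k\ge\varsigma_k$. The other coordinates obey

$$y_k(n)=q_k(n)-\eta_k\phi_n(q_k(n)),\qquad u_{k+1}(n)=q_k(n)-\eta_k\phi_n(y_k(n)).$$

They interact only through (3.1), which is continuous in the two norms because $r_k\ge\varsigma_k>0$. Every finite part of the run therefore depends continuously on the starting point.

Moreover, during the first $k$ steps, the coordinates beyond $n$ of $q_i$, $y_i$, $\mathcal N(q_i)$ and $\mathcal N(y_i)$ have norm at most $C_k\|(\omega_j)_{j>n}\|$, with $C_k$ independent of the functions $\phi_j$. Their influence on these steps thus tends to zero with $\|(\omega_j)_{j>n}\|$, uniformly in $(\phi_j)_{j>n}$.

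We choose $(\omega_n,\phi_n)$ inductively, with each $\phi_n$ vanishing near $0$. Suppose the pairs with $j<n$ are fixed, and set the remaining ones to zero. If this run does not converge weakly to $u^*$, the theorem is proved.

Otherwise, at some index $k_0$, each $u_{k_0}(j)$ with $1\le j<n$ lies in an open interval about $0$ on which $\phi_j$ vanishes. From then on these coordinates are only multiplied by $1-\varsigma_k$, whatever the step sizes are, and contribute nothing to $\mathcal N$. Increasing $k_0$, we may assume $\eta_{k_0}>8/\delta$ and $\varsigma_{k_0}\le1/2$.

Provisionally let $\phi_n(w)=w/2$ and $\omega_n\in[0,\bar\omega]$. For any sufficiently small $\bar\omega>0$, these properties of index $k_0$ persist. Write $x_k=q_k(n)$.

**Claim 1.** *For every large $T$, there is $\omega_n\in(0,\bar\omega)$ such that*

$$x_T=\frac{\mu\varsigma_T}{S_T^2},\qquad\eta_T=\eta_{k_0}+S_T-S_{k_0},\qquad|y_k(n)|\le\delta x_T\quad(k<T).$$

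With the provisional function,

$$x_{k+1}=(1-\varsigma_{k+1})(1-\eta_k/2+\eta_k^2/4)\,x_k.$$

The quadratic factor is at least $\max\{3/4,\eta_k^2/8\}$.

Consider first the auxiliary run that imposes $\eta_{k+1}=\eta_k+\beta_k$ for $k\ge k_0$. There $x_{k+1}\ge\eta_k^2x_k/16\ge4x_k$ for $k\ge k_0$. The value $x_T$ is continuous in $\omega_n$, vanishes at $\omega_n=0$, and tends to infinity with $T$ at $\omega_n=\bar\omega$. Some $\omega_n$ therefore gives the required $x_T$.

For this choice and $k_0\le k<T$, the quotient in (3.1) is at least

$$\frac{\mu\varsigma_k}{\eta_kx_k/4}\ge\frac{\mu\varsigma_T}{S_Tx_T}=S_T\ge\eta_k+\beta_k.$$

The auxiliary run is thus the actual run up to index $T$.

For $k_0\le k<T$, we have $|y_k(n)|\le\eta_kx_k/2\le8x_{k+1}/\eta_k\le\delta x_T$. For $k<k_0$, we have $|y_k(n)|\le Cx_{k_0}\le C4^{k_0-T}x_T$, with $C$ independent of $T$ and $\omega_n$. This proves the claim.

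**Claim 2.** *For a suitable $T$, the function $\phi_n$ can be redefined on $(-\infty,-\delta x_T)$ so that $u_k(n)>n$ for some $k$.*

By Claim 1, such a change does not affect the steps before $T$. Put $h=\log(\delta\eta_T/8)$ and $m=\lfloor h/\lambda\rfloor$. For $k=T,\dots,T+m$ in turn, prescribe

$$\phi_n(y_k(n))=-\delta x_k/2\qquad\text{at}\qquad y_k(n)=-(\eta_k/2-1)x_k.$$

Then $r_k\ge\eta_kx_k/2$ and $\|\mathcal N(q_k)-\mathcal N(y_k)\|=(1+\delta)x_k/2$. Therefore

$$\eta_{k+1}\ge e^{-\lambda}\eta_k,\qquad x_{k+1}=(1-\varsigma_{k+1})(1+\delta\eta_k/2)x_k\ge\delta\eta_kx_k/4. \tag{3.10}$$

In particular, $\eta_k\ge8/\delta$ and $x_{k+1}\ge2x_k$ throughout this range.

The prescribed values are consistent. First, $y_T(n)\le-3x_T$, and the value assigned there equals $\phi_n(-\delta x_T)$. Next, for $T\le k<T+m$, (3.10) gives

$$|y_{k+1}(n)|-|y_k(n)|\ge(4/\delta-1-2/\delta)x_{k+1}\ge x_{k+1},$$

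while the assigned value decreases by $\delta(x_{k+1}-x_k)/2\in[0,x_{k+1}]$. Linear interpolation, continued as a constant to the left, gives a nondecreasing $1$-Lipschitz function.

By (3.10) and $h=\log S_T+O(1)$,

$$\log x_{T+m+1}\ge\log x_T+\sum_{i=0}^m(h-i\lambda)\ge\frac{(\log S_T)^2}{2\lambda}-\log\frac1{\varsigma_T}-O(\log S_T).$$

Since $\Gamma>2\lambda$, the right side is unbounded above in $T$. As $u_k(n)\ge x_k$, the claim follows.

It remains to make $\phi_n$ vanish near $0$. Choose $\tau>0$ with $2\tau$ smaller than $\delta x_T$ and than all nonzero values of $|q_k(n)|$ and $|y_k(n)|$ for $k\le T+m$. Set $\phi_n=0$ on $[-\tau,\tau]$ and interpolate linearly to its old values at $\pm2\tau$. This preserves monotonicity, the Lipschitz bound and the first $T+m$ steps.

By the uniform continuity noted above, the inequality $u_{T+m+1}(n)>n$ survives any choice of the later coordinates with $\|(\omega_j)_{j>n}\|\le\epsilon_n$, for some $\epsilon_n\in(0,1)$. At each later stage $j$ we take $\bar\omega\le2^{-j}\min_{i<j}\epsilon_i$. If the induction never stops, the run for the final problem is unbounded, and so it does not converge weakly. ∎

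**Corollary 3.8.** *Let $\varsigma_k$, $\beta_k$ and $\chi_k$ satisfy the regularity assumptions of Theorem 3.6. Call $\mu$ safe if every run of Algorithm 1 converges strongly to $u^*$ on every problem with $\mathcal Q=I$ satisfying (N1)–(N3). Then:*

1. *Every $\mu\in(0,1)$ is safe if and only if $\log S_k=o(\sqrt{\log k})$.*
2. *Some $\mu\in(0,1)$ is safe if and only if $\log S_k=O(\sqrt{\log k})$.*

*Proof.* The two conditions say that $\Gamma=0$ and $\Gamma<\infty$, respectively. The bound $\nu\log(1/\mu)$ of Theorem 3.6 is positive and tends to infinity as $\mu\to0$. The bound $2\log(1/\mu)$ of Theorem 3.7 is finite and tends to zero as $\mu\to1$. ∎

## 4. Numerical illustrations

The entries below are evaluated from the theorems. No simulation is involved.

**Example 4.1.** The experiments in [13] use $\rho=0$ and

$$\eta_1=0.43,\quad\theta=0.56,\quad\mu=0.64,\quad\chi_k=\frac{10}{(k+1)^2},\quad\varsigma_k=\frac1{3k+5},\quad\alpha_k=\frac{2k}{3k+2}.$$

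These parameters are admissible, and $\varsigma_k,\chi_k$ meet the assumptions of Theorem 3.6. Table 1 shows the effect of the increments. Its last entry uses the permitted choice $\theta_k=0$.

*Table 1. Strong convergence to $u^*$.*

| Increments $\beta_k$ | Demicontractive $\mathcal Q$ | $\mathcal Q=I$ |
|---|---|---|
| $k^{-b}$, $b>1$ | guaranteed | guaranteed |
| $(\log(k+1))^p/k$, $p\ge-1$ | can fail | guaranteed |
| $k^{-b}$, $0\le b<1$ | can fail | can fail |

**Example 4.2.** Let $\mathcal Q=I$, $\varsigma_k=(k+1)^{-a}$ with $0<a<1$, and $\chi_k=\varsigma_k^2$. For any $\Gamma\ge0$, the choice $S_k=\exp\sqrt{\Gamma a\log(k+1)}$ has eventually nonincreasing increments and realizes that value in (1.1). Table 2 lists the resulting bounds, rounded conservatively.

*Table 2. Bounds on the critical value of $\Gamma$.*

| $\mu$ | Convergence guaranteed | Convergence can fail |
|---|---|---|
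| $0.64$ | $\Gamma\le0.48$ | $\Gamma\ge0.90$ |
| $0.1$ | $\Gamma\le4.14$ | $\Gamma\ge4.61$ |
| $0.01$ | $\Gamma\le9.11$ | $\Gamma\ge9.22$ |

## 5. Conclusion

For common solutions with a demicontractive mapping, summability of the increments is exactly the condition that Algorithm 2 of [13] needs, already in the plane. For the variational inequality alone, under the regularity assumptions of Theorem 3.6, the critical growth of the accumulated increments is $\exp(\Theta(\sqrt{\log k}))$.

Two questions are not settled here. The first is the exact critical value of $\Gamma$ for fixed $\mu$. For $a<1$, our lower and upper bounds have ratio $1-\mu/(1+\mu^2)$. The second is whether summability remains necessary when $\mathcal Q$ is nonexpansive. The mappings in Theorem 3.4 have Lipschitz constants arbitrarily close to $1$, but are only quasi-nonexpansive.
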